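# Subset Selection From Biased Rankings: A Near-Optimal Number of Voters for Representational Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the selection of $k$ out of $m$ candidates from $n$ rankings that are biased against one group. Boehmer, Celis, Huang, Mehrotra, and Vishnoi showed that, for an $(\alpha,\beta,\gamma)$-smooth multiwinner score function, a representational constraint recovers a $\beta-\varepsilon$ fraction of the optimal unbiased score with probability $1-\delta$. Their result uses $O(k\alpha^{-2}\eta^{-2}\log(m/\delta))$ rankings, where $\eta=\min\{\varepsilon,1-\gamma\}$.

We obtain the same guarantee in polynomial time from $\widetilde O(\alpha^{-1}\eta^{-2}\log(m/\delta))$ rankings, where $\widetilde O$ hides only logarithms of $1/(\alpha\eta)$. The factor $k$ disappears, and the dependence on $1/\alpha$ becomes linear. We also prove a worst-case lower bound of $\Omega(\alpha^{-1}\eta^{-2}\log(m/(k\delta)))$ for large $m$. Our bound is therefore optimal up to logarithmic factors. For modular score functions, we match the lower bound up to a constant.

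## 1 Introduction

Shortlists and committees are often chosen by aggregating rankings with a multiwinner score function, such as single non-transferable vote (SNTV), Borda, or Chamberlin–Courant. If the rankings undervalue a group of candidates, the committee with the best observed score may be poor according to the unbiased, or *latent*, rankings. A common remedy is a *representational constraint*, which reserves seats for the disadvantaged group. Kleinberg and Raghavan [KR18] showed that such constraints can raise latent quality when candidates have numerical scores.

Boehmer et al. [BCHMV23] extended this conclusion to rankings and submodular score functions. They describe an instance by three smoothness parameters:

- $\alpha$ bounds the marginal contributions of the best candidates from below.
- Within a group, a latent ratio of marginal contributions of at most $\beta$ must appear as an observed ratio of at most $\gamma$.

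Their main result (Theorem 4.2) is that a constrained greedy algorithm recovers a $\beta-\varepsilon$ fraction of the latent optimum, with probability $1-\delta$, if

$$n\ \ge\ \frac{16k}{\alpha^2\eta^2}\log\frac m\delta,\qquad \eta=\min\{\varepsilon,1-\gamma\}.$$

Their impossibility result (Theorem 6.3 and the discussion after it) points to a requirement of only about $1/(\alpha\,\mathrm{poly}(m))$ voters. The gap is substantial, since $\alpha$ can be exponentially small in $m$.

**Our Contributions.** We determine the number of voters that smoothness requires, up to logarithmic factors. Let $D=1/(\alpha\eta^2)$.

| Result | Score functions | Number of voters |
|---|---|---|
| [BCHMV23] | all | $O\big(\tfrac k\alpha\, D\log\tfrac m\delta\big)$ |
| Theorem 4.3(1), new algorithm | all | $O\big(D\log^2(2D)\log\tfrac{mD}\delta\big)$ |
| Theorem 4.3(2), greedy | all | $O\big(kD\log\tfrac m\delta\big)$ |
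| Theorem 4.3(3), greedy | modular | $O\big(D\log\tfrac m\delta\big)$ |
| Theorem 6.1, any algorithm | one modular function | $\Omega\big(D\log\tfrac m{k\delta}\big)$ |

The two greedy bounds come from using a multiplicative Chernoff bound in the existing analysis. Our main contribution is the removal of $k$ for general submodular score functions. This factor has two separate sources. The algorithm makes $k$ adaptive decisions from the observed rankings, and the benchmark is a maximum over $\binom mk$ random latent scores. We handle the first with a new algorithm. We handle the second with a uniform convergence result (Lemma 5.3) that holds for every multiwinner score function and every distribution of rankings.

## 2 Other Related Work

Mehrotra and Vishnoi [MV23] study representational constraints for submodular objectives built from biased numerical utilities. Their model is different, and we know of no earlier improvement of the bound of [BCHMV23].

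Without bias, the standard sample bound for submodular maximization also contains the factor $k\log m$ [KLHK17]. The work closest to ours in spirit is by Kehne [Keh26]. He saves a factor of about $k$ when finding proportional committees from sampled approval ballots, using a local search with pivots of decreasing size. That objective is defined by the sampled distribution itself. In our setting, the observed distribution only certifies comparisons between latent marginal contributions. Sparsifiers for decomposable submodular functions [RY22, BCCHZ26] preserve all committee scores, but they choose the sampling probabilities and weights of the voters, which we cannot do.

We use several known ideas:

- Selecting one group after the other, and the exchange argument in Lemma 5.1, come from [BCHMV23].
- Decreasing thresholds come from [BV14] and were used with noisy values in [CXC23]. Adding elements in batches is standard in parallel submodular maximization [EN19].
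- Estimating a changing quantity through its increments is the principle of recursive variance reduction [FLLZ18, HKMS20].
- Lemma 5.3 adapts Maurey's sampling method [Pis81] and Dudley's chaining [Dud67].
- The first half of our lower bound is a standard testing argument. See [BD15] for related bounds on winner prediction.

## 3 Model of Score Functions, Bias, and Constraints

We follow [BCHMV23]. The set $C$ of $m\ge2$ candidates is partitioned into an advantaged group $G_1$ and a disadvantaged group $G_2$. For a set function $h$, write $h_B(Y)=h(B\cup Y)-h(B)$. We identify $c$ with $\{c\}$, and write $B+c$ and $B-c$ for adding and removing an element.

### 3.1 Score Functions

A voter's score for a committee depends only on the positions that the committee occupies in her ranking. It is given by a nonnegative, monotone, submodular function $f$ on subsets of $[m]$. The function is also *domination sensitive* [BCHMV23, Definition 3.2]. We need only the following special case of that property: for positions $t<t'$ outside $B\subseteq[m]$,

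$$0\le f(B+t)-f(B+t')\le f(t)-f(t'). \tag{1}$$

We normalize so that $f(\emptyset)=0$ and $f(1)=1$. This loses nothing, since rescaling $f$ or adding back a nonnegative constant preserves approximation guarantees. All marginal contributions now lie in $[0,1]$.

### 3.2 Latent and Biased Preferences

Each voter $v\in[n]$ has a latent ranking with law $\mu$ and an observed ranking with law $\widehat\mu$. These pairs are i.i.d. across voters. The two rankings of one voter may be arbitrarily correlated.

Let $f^v(S)$ and $\widehat f^v(S)$ be the scores of $S\subseteq C$ in the two rankings of $v$. Put

$$F=\sum_v f^v,\qquad \widehat F=\sum_v\widehat f^v,\qquad g=\mathbb E f^v,\qquad \widehat g=\mathbb E\widehat f^v,\qquad \mathrm{OPT}=\max_{|T|=k}F(T).$$

### 3.3 Representational Constraints

The constraint with quota $\ell$ requires $|S\cap G_2|\ge\ell$. We call $\ell$ *correct* if some size-$k$ maximizer of $g$ has exactly $\ell$ members in $G_2$. A correct quota always exists. As in [BCHMV23], the quota is part of the input.

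**Problem 1.** Given the observed rankings and a correct quota, find a size-$k$ committee $S$ that satisfies the constraint and

$$\Pr\big[F(S)\ge(\beta-\varepsilon)\,\mathrm{OPT}\big]\ge1-\delta. \tag{2}$$

## 4 Algorithmic Results for Problem 1

### 4.1 Smoothness

Let $M_2$ consist of the $\ell$ candidates of $G_2$ with the largest values $g(c)$. Let $M_1$ consist of the $k-\ell$ such candidates of $G_1$, and let $M=M_1\cup M_2$.

**Definition 4.1 (Smoothness, after [BCHMV23]).** Let $\alpha\in(0,1]$, $\beta\in[0,1]$, and $\gamma\in[0,1)$. An instance is *$(\alpha,\beta,\gamma)$-smooth* if the following hold. In (S2) and (S3), $c\ne c'$ belong to the same group and $T\subseteq B\subseteq C\setminus\{c,c'\}$.

- **(S1)** $g_{C-c}(c)\ge\alpha$ and $\widehat g_{C-c}(c)\ge\alpha$ for all $c\in M$.
- **(S2)** If $g(c)\le g(c')$, then $0\le g_B(c')-g_B(c)\le g_T(c')-g_T(c)$.
- **(S3)** If $c'\in M$ and $g_B(c)\le\beta g_B(c')$, then $\widehat g_B(c)\le\gamma\,\widehat g_B(c')$.

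By (S2), $M$ maximizes $g$ among size-$k$ committees with exactly $\ell$ members in $G_2$. If $\ell$ is correct, it therefore maximizes $g$ among all size-$k$ committees. We use (S1) only through two weaker properties, which follow by submodularity:

$$g(M)\ge\alpha k,\qquad\qquad \widehat g_B(c)\ge\alpha\quad\text{for } |B|<k,\ c\in M\setminus B. \tag{3}$$

**Remark 4.2 (Relation to the printed hypotheses).** We state the hypotheses in the form that the proof in [BCHMV23] uses. This differs from the printed statement in three places.

1. Their Definition 4.1 prints the inequalities for $\alpha$ in the opposite direction. Their proof uses (S1).

2. Their Definition 3.8 exempts the case $g_B(c)=0$, but their Lemma 5.4 applies the implication without this exemption. The case is needed. Take SNTV with $k=1$ and $C=G_2=\{a,b\}$, with unanimous latent rankings and uniformly random observed rankings. The printed condition is vacuous for $\beta<1$, and the latent winner cannot be identified.

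3. They take $\ell$ from the $k$ candidates with the largest $g(c)$ overall, and their Lemma 5.2 applies (S2) across groups. When (S2) holds across groups, their quota is correct and our theorem applies to it. Otherwise their quota can fail. Take Chamberlin–Courant with unnormalized position scores $2,1,0$, no bias, $k=2$, $G_2=\{a,b\}$, and $G_1=\{c\}$. Give the rankings $abc,bac,cab,cba$ probabilities $0.3,0.3,0.2,0.2$. The individual scores are $1.1,1.1,0.8$, so their quota forces $\{a,b\}$, which has expected score $1.6$. The committee $\{a,c\}$ has expected score $1.7$, although the instance is smooth for every $\beta<1$.

### 4.2 Main Theorem

*Constrained greedy* is the algorithm of [BCHMV23]. It picks $\ell$ candidates from $G_2$ and then $k-\ell$ from $G_1$, each time maximizing the marginal contribution to $\widehat F$. Our Algorithm 1 appears in Section 5.1.

**Theorem 4.3 (Algorithmic result for Problem 1).** There is an absolute constant $L$ with the following property. Consider an $(\alpha,\beta,\gamma)$-smooth instance with a correct quota $\ell$. Let $0<\varepsilon,\delta<1$, and put

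$$\eta=\min\{\varepsilon,1-\gamma\},\qquad D=\frac1{\alpha\eta^2}.$$

In each of the following cases, the output $S$ has size $k$, has $|S\cap G_2|=\ell$, and satisfies (2).

1. Algorithm 1 is used and $n\ge L\,D\ln^2(2D)\ln(mD/\delta)$.
2. Constrained greedy is used and $n\ge L\,kD\ln(m/\delta)$.
3. Constrained greedy is used, $f$ is modular, and $n\ge L\,D\ln(m/\delta)$.

Algorithm 1 runs in polynomial time, evaluates $f$ at most $O(nmk)$ times, and does not need to know $\alpha,\beta,\gamma$, or $\varepsilon$.

Algorithm 1 reads the individual observed rankings, which are the input of the selection problem in [BCHMV23]. Parts 2 and 3, like their Theorem 4.2, need only a value oracle for $\widehat F$. For Chamberlin–Courant, (3) forces $\alpha\le1/k$, so the committee size still enters through $\alpha$. The saving over the earlier bound is a factor of $k/\alpha$, up to logarithms, for every score function.

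**Proof overview.** The algorithm lowers a threshold and adds candidates whose estimated marginal contribution exceeds it. By (S2), the latent gap between two candidates can only shrink as the committee grows. A comparison therefore stays useful for a while, and candidates can be added in geometrically growing batches.

Batching leaves about $1/\eta$ rounds, and estimating from scratch in each would cost about $D/\eta$ voters. We instead estimate how much each marginal contribution has *dropped*, using all voters read since the drop. Recent drops have few samples. However, a candidate who is still near the threshold cannot have dropped much recently, because she was not far above the preceding thresholds. Her estimate therefore has small variance. Other candidates have noisier estimates, but they lie correspondingly far below the threshold.

For the benchmark, we use (1) to show that the score of a committee can be estimated from a few random members. This gives small covers of the set of committees, and chaining replaces the union bound over $\binom mk$ sets.

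## 5 Proofs of the Results in Section 4

### 5.1 The Algorithm and the Proof of Theorem 4.3

For an integer $I\ge2$, define

$$H=\lceil16+7\ln I\rceil,\qquad \Lambda=\lceil30\ln(mI/\delta)\rceil,\qquad K=18H\Lambda I^2,\qquad n_0=2HK,$$

$$\theta_i=(i/I)^2,\qquad N_i=\lceil K/i\rceil,\qquad z=k/I^2.$$

The subroutine Select reads its voters $1,2,\dots$ in order. Let $B_v$ be the current committee when voter $v$ is read. After reading $b\ge K$ voters, put $a=b-K+1$ and

$$\operatorname{est}(c)=\frac1K\sum_{v=a}^b\widehat f^v_{B_a}(c)-\sum_{u=a+1}^b\frac1{b-u+1}\sum_{v=u}^b\Big(\widehat f^v_{B_{u-1}}(c)-\widehat f^v_{B_u}(c)\Big). \tag{4}$$

> **Algorithm 1.** Take the largest $I\ge2$ with $2n_0\le n$. Compute $S_2=\mathrm{Select}(G_2,\ell,\emptyset)$ and then $S_1=\mathrm{Select}(G_1,k-\ell,S_2)$, giving the two calls disjoint sets of $n_0$ voters. Return $S=S_1\cup S_2$.
>
> **Select$(G,k',B_0)$.** The current committee is always $B_0\cup X$.
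> 1. Set $X=\emptyset$ and $i=I$. Read $K$ voters.
> 2. While $|X|<k'$ and $i\ge1$, perform a *round of index $i$*:
>    - Read $N_i$ new voters.
>    - Set $A=\{c\in G\setminus X:\operatorname{est}(c)\ge\theta_i\}$ and $q=1+\lfloor(|X|+z)/i\rfloor$.
>    - Add any $\min\{|A|,q,k'-|X|\}$ members of $A$ to $X$.
>    - If $|A|<q$, decrease $i$ by one.
> 3. If necessary, fill $X$ to size $k'$ arbitrarily from $G$. Return $X$.

**The voters suffice.** We have $N_i\le\min\{K,2K/i\}$. Every round either decreases $i$, adds exactly $q$ candidates, or is the last round.

Rounds of the first kind read at most $2K(1+\ln I)$ voters in total. A round of the second kind multiplies $|X|+z$ by at least $1+1/i\ge e^{1/(2i)}$. This quantity stays in $[z,k+z]$, so these rounds satisfy $\sum 1/i\le2\ln(1+I^2)$ and read at most $4K\ln(1+I^2)$ voters. With the initial voters and the last round, a call reads at most $K(8+10\ln I)\le n_0$ voters.

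Over both calls, at most $k$ distinct committees occur in (4). Storing the marginal contributions gives $O(nmk)$ evaluations of $f$ and polynomial running time.

**Admissible runs.** Consider any procedure that builds first $S_2\subseteq G_2$ of size $\ell$ and then $S_1\subseteq G_1$ of size $k-\ell$, in batches. Use $G,B_0,X$ as in Select. We call a run *$(\kappa,z)$-admissible* if, whenever a batch is added to $B=B_0\cup X$,

- the batch has at most $1+\kappa(|X|+z)$ members, and
- each member $s$ satisfies $\widehat g_B(s)>\gamma\,\widehat g_B(c)$ for all $c\in(M\cap G)\setminus X$.

The theorem follows from three lemmas.

**Lemma 5.1 (Admissible runs approximate $M$).** On a smooth instance, a $(\kappa,z)$-admissible run gives $g(S)\ge(\beta-\kappa)g(M)-2\kappa z$.

**Lemma 5.2 (Algorithm 1 is admissible).** If (3) holds and $I\ge10\sqrt D$, the run of Algorithm 1 is $(\eta/8,\,k/I^2)$-admissible with probability at least $1-\delta/2$.

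**Lemma 5.3 (Uniform convergence).** There is an absolute constant $L'$ such that the following holds for any $\mu$. Suppose that $g^*:=\max_{|T|=k}g(T)\ge\alpha k$ and

$$n\ge\frac{L'}{\alpha\varepsilon^2}\Big(\ln^2\frac2{\alpha\varepsilon}\,\ln m+\ln\frac2\delta\Big).$$

Then, with probability at least $1-\delta/2$,

$$\max_{|T|=k}|F(T)-ng(T)|\le\varepsilon ng^*/4. \tag{5}$$

*Proof of Theorem 4.3 assuming Lemmas 5.1–5.3.* We may assume $\beta>\varepsilon$. Since $\ell$ is correct, $g^*=g(M)\ge\alpha k$. It suffices to prove that (5) and $g(S)\ge(\beta-\varepsilon/4)g^*$ hold together with probability $1-\delta$. Indeed, they give

$$F(S)\ge(\beta-\varepsilon/2)ng^*\ge(\beta-\varepsilon)(1+\varepsilon/4)ng^*\ge(\beta-\varepsilon)\mathrm{OPT}.$$

As (5) covers all committees, any dependence between $S$ and the latent rankings is harmless.

*Part 1.* For $I=\lceil10\sqrt D\rceil$ we have $2n_0=O(D\ln^2(2D)\ln(mD/\delta))$. So, for large $L$, the algorithm chooses $I\ge10\sqrt D$. Then $z\le\alpha k/100\le g^*/100$, and Lemmas 5.1 and 5.2 give $g(S)\ge(\beta-\varepsilon/4)g^*$ with probability $1-\delta/2$. Lemma 5.3 gives (5) with probability $1-\delta/2$.

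*Parts 2 and 3.* Let $\bar Y$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $x$. The Chernoff bound gives

$$\Pr\big[|\bar Y-x|>\tfrac\eta8\max\{x,\alpha\}\big]\le2e^{-n\alpha\eta^2/192}.$$

Apply this to $F_B(c)/n$ and $\widehat F_B(c)/n$ for all $|B|<k$ and $c\notin B$. There are at most $2m^{k+1}$ such averages, and at most $2m$ distinct ones if $f$ is modular. With probability $1-\delta$, none of them deviates by more than this amount.

On this event, telescoping gives $|F(T)/n-g(T)|\le\frac\eta8(g(T)+\alpha k)$ for $|T|=k$, which implies (5). Next, let $c\in(M\cap G)\setminus X$ and $x=\widehat g_B(c)\ge\alpha$. Any $s$ with $\widehat g_B(s)\le\gamma x$ satisfies

$$\widehat F_B(s)/n\le(1-\eta)x+\eta x/8<x-\eta x/8\le\widehat F_B(c)/n,$$

so greedy does not choose it. The run is therefore $(0,0)$-admissible, and Lemma 5.1 applies. ∎

### 5.2 Proof of Lemma 5.1: Adding Candidates in Batches

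Call the replacement of $c$ by a candidate $c'$ of the same group with $g(c')\ge g(c)$ an *upgrade*. Rearranging (S2) shows that, for $c,c'\notin B\cup Y$,

$$g(B+c)\le g(B+c')\qquad\text{and}\qquad g_{B+c}(Y)\ge g_{B+c'}(Y). \tag{6}$$

Fix one of the two stages, and put $h=g_{B_0}$. Let $s_1,\dots,s_{k'}$ be the candidates in order of selection, and let $X_j=\{s_1,\dots,s_j\}$. List $M\cap G$ in nonincreasing order of $g(c)$, and let $P_j$ consist of the first $j$ entries.

Let $c_j$ be the first entry of this list outside $X_{j-1}$. Then $c_j\in P_j$, and by (S2),

$$u_j:=h_{X_{j-1}}(c_j)=\max_{c\in G\setminus X_{j-1}}h_{X_{j-1}}(c).$$

Submodularity gives $1\ge u_1\ge\dots\ge u_{k'}\ge0$. Put $U=\sum_ju_j$.

**Step 1 (Lower bound on $U$).** The sets $X_{j-1}$ and $P_j-c_j$ have equal size and omit $c_j$. The first can be turned into the second by upgrades. The second either equals $P_{j-1}$ or becomes $P_{j-1}$ after one more upgrade. Hence (6) gives

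$$u_j\ge h(P_j)-h(P_j-c_j)\ge h(P_j)-h(P_{j-1}).$$

Summing over $j$ yields $U\ge h(M\cap G)$.

**Step 2 (Loss from batching).** Let $a(j)$ be the first index in the batch of $s_j$, and write $X'=X_{a(j)-1}$. If $s_j\ne c_j$, admissibility and the contrapositive of (S3) give $h_{X'}(s_j)>\beta h_{X'}(c_j)$. Then (S2) gives

$$u_j-h_{X_{j-1}}(s_j)\le h_{X'}(c_j)-h_{X'}(s_j)\le(1-\beta)u_{a(j)}.$$

This bound is trivial if $s_j=c_j$.

By the limit on batch sizes, at most $(1+\kappa)t+\kappa z$ indices $j$ have $a(j)\le t$. With $u_{k'+1}=0$, it follows that

$$\sum_ju_{a(j)}=\sum_t(u_t-u_{t+1})\,\big|\{j:a(j)\le t\}\big|\le(1+\kappa)U+\kappa z.$$

Therefore

$$h(X_{k'})\ge U-(1-\beta)\big((1+\kappa)U+\kappa z\big)\ge(\beta-\kappa)U-\kappa z.$$

**Step 3 (Combining the groups).** We may assume $\beta\ge\kappa$. Adding the bounds for the two stages gives

$$g(S)\ge(\beta-\kappa)\big(g(M_2)+g_{S_2}(M_1)\big)-2\kappa z.$$

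Upgrading $S_2$ to $M_2$ and applying (6) gives $g_{S_2}(M_1)\ge g_{M_2}(M_1)$. The expression in the second pair of parentheses is thus at least $g(M)$. ∎

### 5.3 Proof of Lemma 5.2: Tracking Marginal Contributions

Fix a call of Select. For the second call, condition on the voters of the first. For voters that the call never reads, let $B_v$ be its final committee. The sets $B_v$ are nested, and $B_v$ is determined by the voters before $v$. Let $\mathbb E_v$ denote expectation conditional on the observed rankings of those voters.

**Step 1 (Concentration).** Fix $c\in G$, $i\in[I]$, and $b\in\{K,\dots,n_0\}$. Put

$$a=b-K+1,\qquad d_u=\max\{b-u+1,N_i\},\qquad x_u=\widehat g_{B_u}(c).$$

For $a\le v\le b$, define

$$\Delta_{v,u}=\widehat f^v_{B_{u-1}}(c)-\widehat f^v_{B_u}(c),\qquad Y_v=\frac{\widehat f^v_{B_a}(c)}K-\sum_{u=a+1}^v\frac{\Delta_{v,u}}{d_u}.$$

By submodularity, $\Delta_{v,u}\ge0$ and $\sum_u\Delta_{v,u}\le1$. So $Y_v$ is a difference of two numbers in $[0,1/N_i]$, and Cauchy–Schwarz gives

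$$Y_v^2\le\frac{\widehat f^v_{B_a}(c)}{K^2}+\sum_{u=a+1}^v\frac{\Delta_{v,u}}{d_u^2}.$$

For $u\le v$ we have $\mathbb E_v\widehat f^v_{B_u}(c)=x_u$. Consequently,

$$\sum_{v=a}^b\mathbb E_vY_v^2\le V:=\frac{x_a}K+\sum_{u=a+1}^b\frac{x_{u-1}-x_u}{d_u}.$$

Let $\lambda=\Lambda I^2/i=K/(18Hi)$, so that $|\lambda Y_v|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the partial products of

$$\exp\big(\pm\lambda(Y_v-\mathbb E_vY_v)-\lambda^2\mathbb E_vY_v^2\big)$$

form a supermartingale for either sign. By Markov's inequality, with probability at least $1-2e^{-\Lambda}$,

$$\Big|\sum_{v=a}^b(Y_v-\mathbb E_vY_v)\Big|\le\lambda V+\frac\Lambda\lambda=\lambda V+\frac i{I^2}. \tag{7}$$

The two calls have at most $mIn_0$ triples $(c,i,b)$ in total. Using $H\le11I$, $\Lambda e^{-\Lambda}\le e^{-\Lambda/2}$, and $mI\ge4$, the total failure probability is at most

$$72\cdot121\,mI^5\big(\delta/(mI)\big)^{15}\le\delta/2.$$

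Assume from now on that (7) holds for all triples.

Suppose that a round of index $i$ ends with voter $b$. The committee is constant while the last $N_i$ voters are read. Hence $d_u=b-u+1$ whenever $B_u\neq B_{u-1}$. It follows that

$$\sum_vY_v=\operatorname{est}(c),\qquad \sum_v\mathbb E_vY_v=x_a-\sum_{u=a+1}^b(x_{u-1}-x_u)=x_b.$$

So (7) bounds the error of the estimate.

**Step 2 (Variance bound).** We prove the following invariant by induction over rounds:

$$\text{at the start of a round of index }i,\qquad \widehat g_{B_0\cup X}(c)\le\theta_{i+2}\ \text{ for all }c\in G\setminus X. \tag{8}$$

It is trivial for $i=I$. Assume it holds up to and including the current round, which has index $i$ and last voter $b$.

Some member of $M\cap G$ is not yet selected, so (3) and (8) give $\theta_{i+2}\ge\alpha$. Since $I\ge10/(\eta\sqrt\alpha)$,

$$i+2\ge10/\eta,\qquad\text{and hence}\qquad i\ge8/\eta\ge8. \tag{9}$$

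Fix $c\in G\setminus X$, and write $x=x_b$ and $\bar\theta=\theta_{i+2}$. Let $0\le r<K$, and suppose voter $b-r$ was read at index $j\ge i$. The initial voters count as index $I$. A full round of each index $j-1,\dots,i$ has been read after this voter, so

$$r\ge\sum_{j'=i}^{j-1}\frac K{j'}\ge K\ln(j/i).$$

The invariant at that earlier time now gives

$$x_{b-r}\le\theta_{j+2}\le\bar\theta e^{2r/K}\le\bar\theta(1+7r/K).$$

Put $e_r=x_{b-r}-x$. Then $e_r=0$ for $r<N_i$, and $e_r\le\bar\theta-x+7\bar\theta r/K$ in general. Also $e_{K-1}\le x_a\le8\bar\theta$. Summation by parts yields

$$
\begin{aligned}
V&=\frac{x_a}K+\sum_{r=N_i}^{K-1}\frac{e_r-e_{r-1}}r
=\frac{x_a+e_{K-1}}K+\sum_{r=N_i}^{K-1}\frac{e_r}{r(r+1)}\\
&\le\frac{16\bar\theta}K+\frac{\bar\theta-x}{N_i}+\frac{7\bar\theta}K\ln\frac K{N_i}
\ \le\ \frac{i(\bar\theta-x)+H\bar\theta}K.
\end{aligned}
$$

Substitute this in (7), and use $18H\ge288$ and $\bar\theta\le9i^2/I^2$. We obtain

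$$|\operatorname{est}(c)-x|\le\frac{\bar\theta-x}{288}+\frac{3i}{2I^2}. \tag{10}$$

**Step 3 (Completing the induction).** If $x>\theta_{i+1}$, then (10) gives

$$I^2\operatorname{est}(c)>(i+1)^2-\frac{2i+3}{288}-\frac{3i}2>i^2,$$

so $c\in A$. If the index decreases and another round follows, all of $A$ has been added. Every remaining candidate then has marginal contribution at most $\theta_{i+1}$, which is (8) for index $i-1$. If the index stays the same, (8) persists by submodularity. This completes the induction. By (9), the index never reaches $0$, so Select never fills $X$ arbitrarily.

**Step 4 (Admissibility).** The upper bound on $\operatorname{est}(c)$ from (10) is increasing in $x$. If $x<\theta_{i-1}$, it gives

$$I^2\operatorname{est}(c)<(i-1)^2+\frac{6i+3}{288}+\frac{3i}2<i^2,$$

because $i\ge8$. Thus every candidate $s$ added in this round to $B=B_0\cup X$ has $\widehat g_B(s)\ge\theta_{i-1}$. By (8) and (9), for every $c\in G\setminus X$,

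$$\widehat g_B(s)\ge\Big(1-\frac3{i+2}\Big)^2\theta_{i+2}\ge(1-0.6\eta)\theta_{i+2}>\gamma\,\widehat g_B(c).$$

Finally, (9) gives $q\le1+\frac\eta8(|X|+z)$. ∎

### 5.4 Proof of Lemma 5.3: Uniform Convergence of Committee Scores

For a set $A\subseteq[m]$ of positions, let $A[t]=|A\cap[t]|$. Put $w_t=f(t)-f(t+1)$ for $t<m$, and $w_m=f(m)$. These weights are nonnegative and sum to $1$. Write $y_+=\max\{y,0\}$.

**Lemma 5.4 (Comparing prefix counts).** For all $A,A'\subseteq[m]$ and $p\in[0,1]$,

$$p\,f(A')\le f(A)+\sum_tw_t\big(pA'[t]-A[t]\big)_+.$$

*Proof.* A *move at $t$* replaces an occupied position $t+1$ by an unoccupied position $t$. For $t=m$, it inserts the unoccupied position $m$. A move at $t$ raises the $t$-th prefix count by one and leaves the others unchanged. By (1), monotonicity, and submodularity, it raises $f$ by an amount in $[0,w_t]$.

Suppose that $A\ne B$ and $A[t]\le B[t]$ for all $t$. Let $t_0$ be the first index with $A[t_0]<B[t_0]$. Then $t_0\notin A$. Let $t\ge t_0$ be maximal with $A\cap\{t_0,\dots,t\}=\emptyset$. A move at $t$ is possible, and $A[t]=A[t_0]<B[t]$. Repeating such moves turns $A$ into $B$, so

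$$0\le f(B)-f(A)\le\sum_tw_t(B[t]-A[t]).$$

For arbitrary $A,A'$, the sequence $\max\{A[t],A'[t]\}$ has increments in $\{0,1\}$. It is therefore the sequence of prefix counts of some set $B$. Applying the last display to $(A',B)$ and to $(A,B)$ proves the case $p=1$.

For general $p$, draw $\omega$ uniformly from $[0,1)$. Keep the $j$-th smallest element of $A'$ if $\lfloor pj+\omega\rfloor>\lfloor p(j-1)+\omega\rfloor$, and call the resulting set $A''$. Each element is kept with probability $p$. By submodularity, a kept element contributes at least as much to its predecessors in $A''$ as to its predecessors in $A'$. Hence $\mathbb Ef(A'')\ge pf(A')$.

Moreover, $A''[t]=\lfloor pA'[t]+\omega\rfloor$ has mean $pA'[t]$ and is supported on two consecutive integers. Since $A[t]$ is an integer, $\mathbb E(A''[t]-A[t])_+=(pA'[t]-A[t])_+$. Apply the case $p=1$ to $A''$ and take expectations. ∎

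**Lemma 5.5 (Estimating a score from a few members).** For all $k,b\ge1$ there is a function $\varphi_b:[m]^b\to\mathbb R$ with the following property. If $T\subseteq[m]$ has size $k$, and $U$ consists of $b$ independent uniform draws from $T$, then

$$\mathbb E\big(\varphi_b(U)-f(T)\big)^2\le16\,\frac kb\,f(T).$$

*Proof.* Let $s=k/b$, let $Z_t$ be the number of draws in $[t]$, and let $y_t=sZ_t$. Define

$$\psi=\inf_{A\subseteq[m],\ x\ge1}\Big\{xf(A)+\sum_tw_t(y_t-xA[t])_+\Big\},\qquad \varphi_b(U)=(\psi-2s)_+.$$

This definition does not involve $T$. For $\xi>0$, put

$$W_\xi=\sum_tw_t\big(|y_t-T[t]|-\xi T[t]\big)_+.$$

**Step 1 (Bounds on $\psi$).** Choosing $A=T$ and $x=1+\xi$ gives

$$\psi\le(1+\xi)f(T)+W_\xi. \tag{11}$$

Now let $\xi\le1$, and take any $A$ and $x\ge1$. Lemma 5.4 with $A'=T$ and $p=(1-\xi)/x$ gives

$$(1-\xi)f(T)\le xf(A)+\sum_tw_t\big((1-\xi)T[t]-xA[t]\big)_+\le xf(A)+\sum_tw_t(y_t-xA[t])_++W_\xi.$$

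Taking the infimum, we get

$$\psi\ge(1-\xi)f(T)-W_\xi\qquad(\xi\le1). \tag{12}$$

**Step 2 (Second moment of $W_\xi$).** The variable $Z_t$ is binomial with mean $\lambda=T[t]/s$. Its variance is at most $\lambda$, and its fourth central moment is at most $\lambda+3\lambda^2$. For $\lambda>0$, the inequality $(y-c)_+\le y^2/(4c)$ gives

$$\mathbb E\big(|Z_t-\lambda|-\xi\lambda\big)_+^2\le\min\Big\{\lambda,\ \frac1{16\xi^2\lambda}+\frac3{16\xi^2}\Big\}\le\frac1{4\xi}+\frac3{16\xi^2}.$$

The last step distinguishes whether $\lambda\le1/(4\xi)$. For $\lambda=0$, the left side is zero. Since $\sum_tw_t=1$, Jensen's inequality gives

$$\mathbb EW_\xi^2\le s^2\max\{\xi^{-1},\xi^{-2}\}. \tag{13}$$

**Step 3 (Choosing $\xi$).** There are three cases.

- If $f(T)\ge s$, take $\xi=\sqrt{s/f(T)}$. By (11) and (12), $|\varphi_b-f(T)|\le2s+\xi f(T)+W_\xi\le3\sqrt{sf(T)}+W_\xi$. By (13), the right side has $L_2$ norm at most $4\sqrt{sf(T)}$.
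- If $0<f(T)<s$, take $\xi=s/f(T)$. By (11), $0\le\varphi_b\le W_\xi$. The mean squared error is at most $\mathbb EW_\xi^2+f(T)^2\le2sf(T)$.
- If $f(T)=0$, then $0\le\varphi_b\le W_\xi$ for every $\xi$. Letting $\xi\to\infty$ in (13) shows that $\varphi_b=0$ almost surely. ∎

*Proof of Lemma 5.3.* Let $Z=\max_{|T|=k}|F(T)-ng(T)|$.

**Step 1 (Chaining).** Condition on the latent rankings, and let $\mathbf f(T)=(f^v(T))_{v\in[n]}$. For $U\in C^b$, let $\boldsymbol\varphi(U)\in\mathbb R^n$ be obtained by applying $\varphi_b$ to the positions of $U$ in each ranking.

Sum Lemma 5.5 over the voters. It follows that, for each size-$k$ committee $T$ and each $j\ge0$, some $U\in C^{2^j}$ satisfies

$$\|\boldsymbol\varphi(U)-\mathbf f(T)\|_2\le r_j:=4\sqrt{k\,\mathrm{OPT}/2^j}.$$

Call this vector $\pi_j(T)$, and set $\pi_{-1}(T)=0$. Note that $\|\mathbf f(T)\|_2\le\sqrt{k\,\mathrm{OPT}}$. For each $j\ge0$, the difference $\pi_j(T)-\pi_{j-1}(T)$ therefore has norm at most $2.5r_j$. As $T$ varies, it takes at most $m^{2^{j+1}}$ values.

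Let $\sigma$ be uniform on $\{\pm1\}^n$. For $N$ vectors $y$ of norm at most $r$, we have $\mathbb E\max_y|\langle\sigma,y\rangle|\le r\sqrt{2\ln(2N)}$. Apply this to the levels $0,\dots,J$, and apply Cauchy–Schwarz to the remainder $\mathbf f(T)-\pi_J(T)$. We obtain

$$\mathbb E_\sigma\max_T|\langle\sigma,\mathbf f(T)\rangle|\le\sqrt{k\,\mathrm{OPT}}\,\Big(25(J+1)\sqrt{\ln m}+4\sqrt{n/2^J}\Big).$$

**Step 2 (Expected deviation).** By symmetrization, $\mathbb EZ$ is at most twice the expectation of the left side. Use $\mathrm{OPT}\le ng^*+Z$, $k\le g^*/\alpha$, and Jensen's inequality. Then $\zeta=\mathbb EZ/(ng^*)$ satisfies

$$\zeta\le\rho\sqrt{1+\zeta},\qquad\text{where}\qquad \rho=50(J+1)\sqrt{\frac{\ln m}{\alpha n}}+\frac8{\sqrt{\alpha2^J}}.$$

Take the least $J$ with $2^J\ge2^{20}/(\alpha\varepsilon^2)$. For large $L'$ we have $\rho\le\varepsilon/64$, and so $\zeta\le2\rho\le\varepsilon/32$.

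**Step 3 (High probability).** Bousquet's inequality [Bou02] states the following. Take a finite class of centered functions, each bounded by $R$ in absolute value and with variance at most $V$. Let $Z$ be the largest absolute value of their sums over $n$ i.i.d. samples. Then

$$\Pr\Big[Z>\mathbb EZ+\sqrt{2x(nV+2R\,\mathbb EZ)}+Rx/3\Big]\le e^{-x}.$$

Since $0\le f^v(T)\le k$, we may take $R=k$ and $V=kg^*$. With $x=\ln(2/\delta)$, we get, with probability at least $1-\delta/2$,

$$\frac Z{ng^*}\le2\zeta+\sqrt{\frac{2x}{\alpha n}}+\frac{2x}{\alpha n}\le\frac\varepsilon4$$

for large $L'$. ∎

## 6 Impossibility Result for Problem 1

We now show that the dependence on each of $\alpha$, $1-\gamma$, and $\varepsilon$ is necessary, even for a modular score function.

**Theorem 6.1 (Impossibility result for Problem 1).** There is an absolute constant $c_0>0$ with the following property. Let $k\ge1$ and

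$$0<\alpha\le\tfrac14,\quad \tfrac34\le\beta<1,\quad \tfrac12\le\gamma<1,\quad 0<\varepsilon\le\tfrac1{40},\quad 0<\delta\le c_0,\quad m\ge\frac k{(\alpha\varepsilon^2)^2}.$$

Then there are groups and a modular score function for which any algorithm, possibly randomized, that solves Problem 1 on all $(\alpha,\beta,\gamma)$-smooth instances needs

$$n\ge\frac{c_0}{\alpha\min\{\varepsilon,1-\gamma\}^2}\ln\frac m{k\delta}.$$

If also $m\ge\max\{k^2,D\}$, Theorem 4.3 matches this bound within a factor of $O(\log^2D)$. It matches within a constant factor for modular score functions and for bounded $k$.

*Proof.* Let $d=\lfloor\alpha m/(2k)\rfloor$. The assumption on $m$ gives

$$d-1\ge\sqrt{m/k},\qquad \varepsilon^2d\ge\tfrac14\sqrt{m/k},\qquad 2/d\le\varepsilon.$$

Let $G_2$ consist of $d$ blocks $Q_1,\dots,Q_d$ of size $k$, and let $G_1$ contain the other candidates. Let $f(A)=|A\cap[dk]|$.

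For $p\in[0,1]^d$, define a distribution $\mathcal R(p)$ on rankings. Mark each block $Q_j$ independently with probability $p_j$. Rank the marked blocks first, then $G_1$ in uniformly random order, and then the unmarked blocks. Use a fixed order within the first and last parts.

Since $|G_1|>m/2\ge dk$, a member of $Q_j$ scores exactly when $Q_j$ is marked. Each member of $G_1$ has expected score at most $dk/|G_1|<\alpha$.

In the instances below, latent and observed rankings are independent, and (S2) holds by modularity. The quota $\ell=k$ is correct, so the algorithm must output $S\subseteq G_2$.

**Step 1 (Dependence on $1-\gamma$).** For $j\in[d]$, define instance $j$ as follows. Its latent distribution has $p_j=1$ and all other entries $0$. Its observed distribution has $p_j=\alpha$ and all other entries $\gamma\alpha$. This instance is smooth with $M=Q_j$. Success requires the event $\mathcal E_j=\{|S\cap Q_j|>k/2\}$, and these events are disjoint.

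Let $\mathbb P_j$ be the law of the observed rankings and the algorithm's random choices in instance $j$. Since $\mathbb P_1(\mathcal E_1)\ge1-\delta$, some $j\ne1$ has $\mathbb P_1(\mathcal E_j)\le\delta/(d-1)$. On the other hand, $\mathbb P_j(\mathcal E_j)\ge1-\delta$.

The two observed distributions differ in two blocks. The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$, so each block contributes at most $3\alpha(1-\gamma)^2$ per voter. By data processing,

$$6n\alpha(1-\gamma)^2\ge\mathrm{KL}(\mathbb P_j\|\mathbb P_1)\ge(1-\delta)\ln\frac{d-1}\delta-\ln2\ge\frac14\ln\frac m{k\delta}. \tag{14}$$

In particular, $\nu:=n\alpha\ge1600$ if $c_0$ is small enough.

**Step 2 (Dependence on $\varepsilon$).** Put $\xi=\max\{\varepsilon,\nu^{-1/2}\}\le1/40$. Choose $\beta'\in(\beta,1)$ with $\beta'\le\beta+\varepsilon$.

Let the observed distribution be $\mathcal R(1,\dots,1)$. Draw the latent vector $p$ at random: independently for each $j$, set $p_j=\alpha/\beta'$ with probability $\varepsilon^2$, and $p_j=\alpha$ otherwise. Every resulting instance satisfies (S1). It also satisfies (S3) vacuously, because all latent ratios within $G_2$ exceed $\beta$.

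The output $S$ is independent of $p$ and of the latent rankings. Fix $S$, and put $\sigma_j=|S\cap Q_j|/k$, so that $\sum_j\sigma_j=1$. Let $Z_j$ count the latent rankings in which $Q_j$ is marked. Then

$$F(S)=k\sum_j\sigma_jZ_j,\qquad \mathrm{OPT}\ge k\max_jZ_j.$$

Averaged over $p$, the $Z_j$ are i.i.d. Their mean is at most $(1+\xi)\nu$, and their variance is at most $\frac43\nu+\frac19\varepsilon^2\nu^2\le2\xi^2\nu^2$. By Chebyshev's inequality, for every $j$,

$$\Pr\Big[\sum_{j'\ne j}\sigma_{j'}Z_{j'}\le(1+5\xi)\nu\Big]\ge\frac78. \tag{15}$$

Let $J=\{j:\sigma_j\le2/d\}$, so that $|J|\ge d/2$. Let $t=(1+20\xi)\nu/\beta'$. Condition on $j$ being the first index in $J$ with $Z_j\ge t$. The other counts remain independent and become stochastically no larger, so (15) still holds. On the event in (15),

$$\frac{F(S)}{\mathrm{OPT}}\le\frac2d+\beta'\,\frac{1+5\xi}{1+20\xi}\le\varepsilon+\beta'(1-10\xi)<\beta-\varepsilon.$$

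Write $\pi=\Pr[Z_1\ge t]$. The algorithm fails with probability at most $\delta$ on every instance, so $\delta\ge\frac78(1-e^{-\pi d/2})$. For small $c_0$, this implies $\pi d\le5\delta$.

To bound $\pi$ from below, we use the reverse Chernoff bound of Klein and Young [KY15]. It states that if $0<p,y\le\frac12$ and $y^2np\ge3$, then

$$\Pr[\mathrm{Bin}(n,p)\ge(1+y)np]\ge e^{-9y^2np}.$$

With $p=\alpha/\beta'$ and $y=20\xi$, it gives $\pi\ge\varepsilon^2\exp(-4800(1+\varepsilon^2\nu))$. Hence

$$4800(1+n\alpha\varepsilon^2)\ge\ln\frac{\varepsilon^2d}{5\delta}\ge\frac12\ln\frac m{k\delta}-\ln20.$$

For small enough $c_0$, this yields $n\alpha\varepsilon^2\ge c_0\ln(m/(k\delta))$. Together with (14), this proves the theorem. ∎

## 7 Conclusion and Future Work

Up to logarithmic factors, representational constraints need $1/(\alpha\min\{\varepsilon,1-\gamma\}^2)$ voters on the hardest smooth instances, and this many suffice for every multiwinner score function. At given smoothness parameters, submodular score functions are thus almost as easy to debias as modular ones.

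Two questions remain open. We do not know whether the factor $\log^2D$ is needed for non-modular score functions. We also do not know whether the factor $k$ can be removed when only a value oracle for $\widehat F$ is available.
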